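# WHERE DOES ROUNDING MATTER? A TELESCOPING PROOF OF THREE-COST COMPILATION FOR ORDERED RECOVERY TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recovery controller uses noisy inspections to choose a checkpoint. For ordered trees of depth at most $D$, a finite service menu, and fresh observations with known laws, Anonymous (2026) shows that a dynamic program over cost triples finds an optimal tree. Buckets of width $h$ lose at most $Dh$, and rounding downward gives a lower bound. We derive all three conclusions from one telescoping identity, which replaces the separate inductions of the original proof. The theorem's safety clause follows from a union bound. The identity also charges bucket error only at nodes reached after a wrong report. Consequently, if $D\ge2$ and false-clean probabilities are at most $\delta/D$, one bucket width can be set to $2h/(\delta(D-1))$ with the same guarantee. All results concern the ordered class and real arithmetic.

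## 1 INTRODUCTION

A checker rejects a valid prefix, and the controller goes on searching an interval that no longer contains the fault. A planner must still pay for that search. The compiler of Anonymous (2026) does so by storing three costs per subtree, for a hidden state inside, before, or after its interval. The main theorem of that paper, Theorem 3, states that this compiler is exact, safe under a false-clean cap, and approximable by bucketing.

The original proof works backward through the subproblems. One induction establishes the conditional meaning of the three costs, with an artificial prior on intervals of zero mass. Three more carry exact dominance, approximate dominance, and optimistic bounds through the tables. Safety comes from a separate theorem that classifies executions by their first error.

We instead fix one tree and follow probability forward. Write arbitrary triples on its nodes. The cost claimed at the root differs from the true objective by the sum of the local violations of the recurrence, weighted by the probabilities of meeting them. With no violations, this says that the compiler prices its trees correctly. Applied to an optimal tree labeled with table entries, it gives exactness, approximation, and the lower bound together.

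The argument consists of one calculation at a node and one sum. No error estimate is propagated between levels, and intervals of zero mass need no artificial prior. The model, compiler, and theorem are due to Anonymous (2026), and telescoping Bellman residuals is a standard technique (Kakade & Langford, 2002; Xie & Jiang, 2020). Our contribution is the shorter proof and the refinement in Corollary 4. The appendices give complete proofs and invoke no outside result.

## 2 STATES, SERVICES, AND THE OBJECTIVE

The first fault $J\in\{1,\dots,n\}$ has prior $b$. Recovery from checkpoint $K\in\{0,\dots,n-1\}$ costs $R_K\ge0$. It is *unsafe* if $K\ge J$, in which case a penalty $\lambda\ge0$ is added.

Each service $s$ in a finite menu $\mathcal S$ tests a boundary $a$ and answers *bad* or *clean*. Observations are *fresh*: conditional on $J$ and everything before the call,

- if $J\le a$, the answer is falsely clean with probability $\alpha_s$, and the mean cost is $t_s^b$;
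- if $J>a$, the answer is falsely bad with probability $\beta_s$, and the mean cost is $t_s^g$.

Costs are nonnegative with finite means. The cost and answer of a call may be dependent.

**Ordered trees.** Every node $v$ carries an interval $I_v=[i_v,j_v]$. A leaf on $[i,j]$ restores checkpoint $i-1$. An internal node calls a service at a boundary $i\le a<j$. It passes to its left child, on $[i,a]$, after *bad*, and to its right child, on $[a+1,j]$, after *clean*. For $D\ge1$, let $\mathcal T_D$ be the finite set of such trees on $[1,n]$ with depth at most $D$. Put

$$F(T)=\mathbb E\big[\text{service costs}+R_K+\lambda\mathbf 1\{K\ge J\}\big],\qquad F^*=\min_{T\in\mathcal T_D}F(T).$$

## 3 CHARGE AN UNSAFE RECOVERY TO ONE REPORT

**Proposition 1 (Safety).** *Suppose $\alpha_s\le\delta/D$ for all services. An ordered tree on $[i,j]$ of depth at most $D$ is unsafe with probability at most $\delta$ in each state $k\ge i$. In particular, every tree in $\mathcal T_D$ meets this bound in every state.*

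The controller advances its checkpoint only to a boundary that has been reported clean. An unsafe checkpoint therefore identifies a false-clean report (Appendix A).

## 4 COMPILING WITH ONE IDENTITY

**The recurrence.** A leaf on $I=[i,j]$ is assigned

$$\ell_I=(R_{i-1},\ R_{i-1}+\lambda,\ R_{i-1}).$$

For a split at $a$, choose $p\in[0,1]$ with $b([i,a])=p\,b(I)$. Any choice is allowed when $b(I)=0$. A service at $a$ turns left and right child triples into

$$
\begin{aligned}
A&=p\,[t^b+(1-\alpha)A_L+\alpha B_R]+(1-p)\,[t^g+\beta C_L+(1-\beta)A_R],\\
B&=t^b+(1-\alpha)B_L+\alpha B_R,\\
C&=t^g+\beta C_L+(1-\beta)C_R.
\end{aligned}\tag{1}
$$

**The tables.** Set $Z(I,0)=\{\ell_I\}$. For $d\ge1$, the *candidates* for $Z(I,d)$ are $\ell_I$ and all triples (1), over all splits, services, and child entries in $Z([i,a],d-1)$ and $Z([a+1,j],d-1)$. Each candidate records the tree from which it was built. One of three rules is then applied throughout.

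- *Exact:* keep one copy of each componentwise minimal candidate.
- *Bucketed:* for $h>0$, group candidates by $(\lfloor B/h\rfloor,\lfloor C/h\rfloor)$ and keep one with least $A$ in each group.
- *Optimistic:* select as in the bucketed rule, then round each survivor's $B$ and $C$ down to multiples of $h$.

The last two rules may also delete dominated entries. The compiler outputs an entry of $Z([1,n],D)$ with least $A$, together with its tree.

**Theorem 2 (Three-cost compilation; Anonymous, 2026, Theorem 3).** *In the model of Section 2:*

1. *The exact rule outputs a tree with objective $F^*$.*
2. *The bucketed rule outputs a tree with objective at most $F^*+Dh$.*
3. *The first coordinate $L_h$ of the optimistic output satisfies $L_h\le F^*\le U$, where $U$ is the objective of any tree in $\mathcal T_D$.*
4. *If $\alpha_s\le\delta/D$ for all services, every retained tree is safe in the sense of Proposition 1.*

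**Forward weights.** Run a tree $T\in\mathcal T_D$ with $J\sim b$, and let $E_v$ be the event that it visits $v$. Define

$$w_v=(w_v^A,w_v^B,w_v^C)=\big(\mathbb P(E_v,\,J\in I_v),\ \mathbb P(E_v,\,J<i_v),\ \mathbb P(E_v,\,J>j_v)\big).$$

**Lemma 3 (Telescoping identity).** *Label the nodes of $T\in\mathcal T_D$ with arbitrary real triples $z_v=(A_v,B_v,C_v)$. Let $\hat z_v$ be $\ell_{I_v}$ at a leaf, and otherwise the result of applying (1) to the labels of the children of $v$. At the root $o$,*

$$A_o=F(T)+\sum_{v\in T}w_v\cdot(z_v-\hat z_v).\tag{2}$$

Each rule replaces a candidate $\hat z$ by an entry $z\le\hat z+(0,\varepsilon,\varepsilon)$, where $\varepsilon=h$ for the bucketed rule and $\varepsilon=0$ otherwise. Make these replacements along an optimal tree. Equation (2) charges at most $\varepsilon$ for each visited node whose interval misses $J$, and a run has at most $D$ such nodes. Appendix B gives the details.

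### 4.1 Give the two errors different bucket widths

Weight enters $w^B$ only through a false-clean report, and enters $w^C$ only through a false-bad report. Keeping these probabilities in the sum improves the bound.

**Corollary 4 (Directional bucket error).** *Suppose $\alpha_s\le\bar\alpha$ and $\beta_s\le\bar\beta$ for all services. Use widths $h_B,h_C>0$ for coordinates $B,C$, and put*

$$\Delta=\sum_{r=1}^{D-1}\big(h_B\min\{1,r\bar\alpha\}+h_C\min\{1,r\bar\beta\}\big).$$

*The bucketed tree has objective at most $F^*+\Delta$. The optimistic value $L$ and its recorded tree $T^\circ$ satisfy*

$$L\le F^*\le F(T^\circ)\le L+\Delta.$$

One optimistic pass thus supplies both a lower bound and an executable tree within $\Delta$ of it. For $D\ge2$ and $\bar\alpha=\delta/D>0$, the widths

$$h_B=\frac{2h}{\delta(D-1)},\qquad h_C=h$$

give $\Delta\le h+(D-1)h=Dh$. At $D=5$ and $\delta=0.01$, the $B$ buckets can therefore be fifty times wider with no change in the guarantee. We have not measured the effect on running time.

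## 5 RELATED WORK AND SCOPE

**Checkpoint recovery.** The closest work is Anonymous (2026, Appendices A.2 and B), which contains the only earlier proof of Theorem 2 known to us. We reuse, and reprove, its observation that ancestor reports have the same likelihood for all states inside a node's interval. Our one-node calculation is the transpose of its derivation of (1). In this form the calculation can be summed over a tree for arbitrary labels, which removes the need for the later inductions. The original first-error analysis also gives an exact risk formula, which Theorem 2 does not require.

**Bellman residuals.** Equation (2) belongs to the family of performance-difference identities (Kakade & Langford, 2002). Xie & Jiang (2020, Lemma 1) state a version for arbitrary candidate value functions. Jiang et al. (2017) express average Bellman errors as low-dimensional inner products. Here the dimension is three, and the residuals come from pruning.

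**Vector-valued planning.** Dynamic programming over sets of value vectors is classical (Smallwood & Sondik, 1973; White, 1982). So is thinning such sets on a grid (Papadimitriou & Yannakakis, 2000; Woeginger, 2000), which Mandow et al. (2020) apply to multi-objective Markov decision processes. We claim no novelty for either device.

## 6 CONCLUSION

For ordered recovery trees with fresh observations, the three optimization guarantees of the compiler are instances of one identity. That identity also locates the loss: bucketing is charged only after a wrong report. The false-clean cap imposed for safety therefore permits coarser planning as well.

## AI USE STATEMENT

An AI system developed and wrote this note. The proofs have not been machine-checked.

## A SAFETY BY A UNION BOUND

*Proof of Proposition 1.* The left endpoint changes only when a boundary $a$ is reported clean, and it then becomes $a+1$. Hence $K$ is either $i-1<k$ or a boundary reported clean. If $K\ge k$, that report was false. For each $r\le D$, the probability that an $r$th call occurs and is falsely clean is at most $\delta/D$. Sum over $r$. □

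## B THREE-COST COMPILATION BY TELESCOPING

### B.1 The identity

*Proof of Lemma 3.* Let $c_v$ be the expected amount paid at $v$, counting zero when $v$ is not visited. Then $F(T)=\sum_v c_v$. A leaf incurs the penalty exactly when $J<i_v$, so at a leaf $w_v\cdot\hat z_v=c_v$.

Now let $v$ split $[i,j]$ at $a$, with children $L,R$. Let $m_1,m_2,m_3,m_4$ be the probabilities of visiting $v$ with, respectively,

$$J<i,\qquad i\le J\le a,\qquad a<J\le j,\qquad J>j.$$

The first two cases go right with probability $\alpha$, and the last two go left with probability $\beta$. Thus

$$
\begin{aligned}
c_v&=(m_1+m_2)\,t^b+(m_3+m_4)\,t^g,\\
w_L&=\big((1-\alpha)m_2,\ (1-\alpha)m_1,\ \beta(m_3+m_4)\big),\\
w_R&=\big((1-\beta)m_3,\ \alpha(m_1+m_2),\ (1-\beta)m_4\big).
\end{aligned}
$$

No boundary tested above $v$ separates two states of $I_v$, so all these states reach $v$ with the same probability. Therefore $m_2=p\,w_v^A$ and $m_3=(1-p)\,w_v^A$. When $b(I_v)=0$, both equations read $0=0$. Since $m_1=w_v^B$ and $m_4=w_v^C$, Equation (1) gives

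$$
\begin{aligned}
w_v\cdot\hat z_v
&=m_2[t^b+(1-\alpha)A_L+\alpha B_R]+m_3[t^g+\beta C_L+(1-\beta)A_R]\\
&\quad+m_1[t^b+(1-\alpha)B_L+\alpha B_R]+m_4[t^g+\beta C_L+(1-\beta)C_R]\\
&=c_v+w_L\cdot z_L+w_R\cdot z_R.
\end{aligned}
$$

Summing over all nodes yields $\sum_v w_v\cdot\hat z_v=F(T)+\sum_{v\ne o}w_v\cdot z_v$. As $w_o=(1,0,0)$, this is (2). □

### B.2 The three rules together

*Proof of Theorem 2.* Put $\varepsilon=h$ for the bucketed rule and $\varepsilon=0$ for the other two. Every candidate $\hat z$ has an entry $z$ in its table with

$$z\le\hat z+(0,\varepsilon,\varepsilon).\tag{3}$$

For the three rules in turn, take a minimal candidate below $\hat z$, the survivor of its bucket, or that survivor rounded down. Deleting dominated entries preserves (3).

Label an optimal tree from the leaves up, giving a node $v$ at depth $r$ an entry of $Z(I_v,D-r)$. Once its children, if any, are labeled, $\hat z_v$ is a candidate for that table, and we choose $z_v$ by (3). Lemma 3 bounds the compiler's output value:

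$$A_{\rm out}\le A_o\le F^*+\varepsilon\sum_v\mathbb P(E_v,\,J\notin I_v)\le F^*+D\varepsilon.\tag{4}$$

The last step holds because the root interval contains $J$ and a run visits at most $D$ other nodes.

For the optimistic rule, (4) reads $L_h\le F^*$, and $F^*\le U$ holds by definition. This is part 3. The other two rules never alter a triple. Labeling their output tree by the entries that built it therefore gives $z_v=\hat z_v$ everywhere, and Lemma 3 shows that its objective is $A_{\rm out}$. Now (4) gives parts 1 and 2. Part 4 is Proposition 1. □

## C THE REFINEMENT FOR UNEQUAL WIDTHS

*Proof of Corollary 4.* Consider any tree in $\mathcal T_D$. If a run visits $v$ with $J<i_v$, then boundary $i_v-1$ was falsely reported clean. If it visits $v$ with $J>j_v$, then boundary $j_v$ was falsely reported bad. Visits to distinct nodes of depth $r$ are disjoint events, and each follows $r$ calls. A union bound gives

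$$\sum_{\operatorname{depth}(v)=r}w_v^B\le\min\{1,r\bar\alpha\},\qquad \sum_{\operatorname{depth}(v)=r}w_v^C\le\min\{1,r\bar\beta\}.$$

With $e=(0,h_B,h_C)$, it follows that

$$\sum_{\operatorname{depth}(v)<D}w_v\cdot e\le\Delta.\tag{5}$$

When labels come from the tables, nodes of depth $D$ contribute nothing to the sum in (2), because $Z(I,0)=\{\ell_I\}$.

For the bucketed rule, (3) becomes $z\le\hat z+e$. Labeling an optimal tree as in Appendix B.2 and using (5) gives $A_{\rm out}\le F^*+\Delta$. As before, $A_{\rm out}$ is the objective of the output tree.

For the optimistic rule, (3) still holds with $\varepsilon=0$, so $L\le F^*\le F(T^\circ)$. Label $T^\circ$ by the entries that built it. At each node of depth less than $D$, the label is $\hat z_v$ with its last two coordinates rounded down, so $z_v\ge\hat z_v-e$. Equations (2) and (5) give $L\ge F(T^\circ)-\Delta$. □
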